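# TRUTHFUL MULTI-AGENT BANDITS WITHOUT MONEY: BLIND VOTING ON BINARY REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group of players repeatedly pulls one common arm, whose reward distribution differs from player to player. The group wants the arm with the best average reward, but each player cares only about her own. Without payments, known results say that exact truthfulness is incompatible with maximizing welfare. We show that this conflict disappears when rewards are binary and a trusted coordinator can run blind comparisons, in which players vote on two unlabeled arms without consulting each other. For any number of players, $K$ arms and a sufficiently large known horizon $T\ge K^2$, we construct a mechanism in which sincere voting is an exact equilibrium after every history and the regret is $\tilde O(\sqrt{KT})$. Unless some player is certain that all arms are equally good for her, every sequentially rational profile is sincere. When rewards may be correlated across players, the regret is optimal up to logarithms even for obedient players. With visible arms, or with four reward values, every truthful protocol for two or more players has linear regret.

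**Index Terms:** Multi-armed bandits, multi-agent networks, voting, mechanism design without money.

## 1. INTRODUCTION

In a multi-armed bandit, a learner chooses among $K$ arms and sees only the reward of her choice. Shahrampour, Rakhlin and Jadbabaie [1] introduced a collective version. There, $N$ players with different reward distributions share one action, selected by a vote, and regret is measured against the arm with the best average reward. Their example is a community that must adopt a single brand although its members rate the brands differently.

The analysis in [1] assumes that each player reports her rewards honestly and votes for the arm that looks best for the group. A player with her own taste has no reason to do so. If she mildly prefers one brand, she gains by claiming to love it and to hate the others. Exaggeration erases the intensity of preferences, which is needed to find the best global arm. This paper asks whether selfish players can learn that arm without money and without anyone verifying their rewards.

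They can, if rewards are binary and comparisons are blind. Suppose that two secret arms are played in a secret order, and each player names the round she liked better. A sincere ballot favors one arm over the other by exactly the difference of their means. Any other way of voting multiplies all such differences by one number in $[-1,1]$. A player can therefore weaken or reverse her preferences, but she cannot exaggerate them.

This observation does not suffice for low regret. An efficient algorithm explores adaptively, so a ballot also changes which arms are tested and how accurately they are estimated. A player might exploit these effects. Our main result, Theorem 2, is a mechanism in which she never can, even if she knows every reward distribution and the entire past. Its regret is $\tilde O(\sqrt{KT})$ for large $T\ge K^2$.

Theorem 3 shows that neither blinding nor the restriction on rewards can simply be dropped. Theorem 4 recovers the $\log T/(N\Delta)$ rate of [1], with selfish players, for two arms and independent binary rewards.

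**Related Work:** Cooperative bandits on networks [1–3] assume obedient players. For selfish players without money, the classical results are negative [4–6]. The closest learning result is due to Kleine Buening et al. [7]. They show that a strategyproof algorithm that learns from $N$ labelers may obtain only a $1/N$ fraction of the optimal welfare, and they achieve approximate strategyproofness on a restricted domain. In these models a player can imitate any other type. Blinding removes that ability, while the mean rewards remain arbitrary in $[0,1]$.

With payments, Kandasamy et al. [8] bound both the regret and the gain from misreporting rewards by $\tilde O(T^{2/3})$; see [9] for pairwise feedback. Exactly truthful bandit auctions [10, 11] use payments, one bid per player, and rewards that the mechanism observes. Linking decisions [12] avoids money, but needs many independent preference draws from a known prior. In [13, 14], control of information induces exploration among players who pull their own arms and share one reward distribution. We know of no earlier exactly truthful mechanism with sublinear regret for a common arm, conflicting preferences, unverified rewards and no payments.

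Several ingredients are borrowed. Restrictions on feasible lies go back to Green and Laffont [15]. Peer prediction uses the fact that a report can only garble a signal [16], as well as random relabeling of items [17]. Measuring utility by the ability to discriminate is an idea of Edgeworth, developed in [18]. Exponential weights with importance weighting come from [19]. Mixing in a strictly truthful component to absorb small incentives to lie comes from [20].

**Notation**

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $e_k$, $\mathbb 1$ | A standard basis vector, the all-ones vector |
| $\operatorname{osc}(u)$ | Largest minus smallest entry of $u$ |
| $\sigma Z$ | Entrywise product of the vectors $\sigma$ and $Z$ |
| $\Lambda$ | $\log T$ |
| $C$, $O(\cdot)$ | Absolute constants, which may change between lines |

## 2. PROBLEM FORMULATION

There are $N$ players, $K\ge2$ arms and a known horizon $T$. In round $t$, a coordinator plays one arm $I_t$ for the whole network, and player $i$ privately receives $X_{i,t}(I_t)\in\{0,1\}$. The reward arrays are i.i.d. over time and may be arbitrarily dependent across players. Their law is called the *instance*. Put

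$$\mu_i(k)=\mathbb E X_{i,t}(k),\qquad \mu=\frac1N\sum_i\mu_i,\qquad \Delta_k=\max_l\mu(l)-\mu(k).$$

The network regret of [1] is $\mathbf R_T=\mathbb E\sum_t\Delta_{I_t}$. Player $i$ maximizes her own reward $\mathbb E\sum_t\mu_i(I_t)$. The coordinator commits to a public algorithm, observes no rewards and makes no payments.

**Information Structure:** In a *blind comparison*, the coordinator secretly draws arms $A$ and $B$, possibly equal, and plays them in two rounds in a secret, uniformly random order. Each player sees only her own two rewards and votes "first" or "second". Her *decoded ballot* $r_i$ is $+1$ if she names the round assigned to $A$, and $-1$ otherwise.

Players do not communicate during a comparison. Between comparisons they may communicate over any network. They may also know the instance and the whole history, including the coordinator's past coin tosses.

Before each comparison, a player uses whatever she knows to choose a *ballot rule* $\rho$. Here $\rho(x,x')$ is her probability of voting "first" after rewards $x,x'$. Define

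$$\beta=\rho(1,0)-\rho(0,1)\in[-1,1].$$

The rule is *sincere* if $\beta=1$, that is, if she names the better round whenever her rewards differ. Sincere voting needs no memory and no knowledge of the instance.

A strategy profile is an *ex-post equilibrium* if, in every instance, no player gains by deviating alone. It is *sequentially rational* if, before every comparison and whatever she has observed, each player's rule is optimal given the rest of the profile and her belief about the instance and the history. Beliefs are arbitrary.

## 3. BLIND EXPONENTIAL WEIGHTS

For a score vector $x\in\mathbb R^K$, let

$$\pi_k(x)=\frac{e^{x_k}}{\sum_l e^{x_l}},\qquad f_k(x)=1-\log\pi_k(x),\qquad P(x)=\pi(x)+\sum_k\frac{e_k-\pi(x)}{4Kf_k(x)}.$$

Since $f_k\ge1$, the vector $P(x)$ is a probability distribution. For a large absolute constant $C_0$, set $m=\lceil C_0\sqrt{KT}\,\Lambda^{5/2}\rceil$. Let $L$ be the largest integer with $12\cdot2^Lm\le T$, and put

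$$n_j=2^jm,\qquad n=\sum_{j=1}^Ln_j,\qquad \alpha_j=n_j/n.$$

The algorithm uses three auxiliary distributions.

- The multiplier $\chi$ equals $3/2$ with probability $8/9$, and $-3$ otherwise. Thus $\mathbb E\chi=1$, $\mathbb E\chi^2=3$ and $\mathbb E\chi^3=0$.
- The noise $Z\in\mathbb R^K$ has independent entries with density $\varphi(z)\propto(\operatorname{sech}z-\operatorname{sech}\Lambda)_+^5$.
- The random probability vector $\omega\in\mathbb R^L$ starts at $e_j$, with $j\sim\alpha$. Then a fair coin is tossed until it shows tails. After each head, $\omega$ is replaced by $(1-\theta)e_j+\theta\omega$, with fresh independent $j\sim\alpha$ and $\theta\sim\nu$. The density of $\nu$ on $[0,1]$ is proportional to $1/(\theta(1-\theta)+1/(2T))$.

---

**Algorithm 1** Blind Exponential Weights

**Initialization:** $y^0=0$.

**For** batch $j=1,\dots,L$:

1. Set $g_k=1/f_k(y^{j-1})+2^{-j}$, $\;q_k=g_k/(4K)$, $\;w_k=1/(mq_k)$ and $\sigma_k=\sqrt{2^jw_k}$.
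2. Run $n_j$ trials of three rounds each. In every trial:
   - Secretly choose its type. With probability $q_k$ it is a *test of $k$*: $A=k$ and $B\sim\pi(y^{j-1})$. With probability $2^{-j-2}$ it is a *replay*: $A$ and $B$ are independent and uniform. Otherwise it is *idle*: $A=B\sim\pi(y^{j-1})$.
   - Compare $A$ and $B$ blindly. Let $r$ be the decoded ballot of a uniformly random player.
   - In the third round, play $A$ if the trial is a replay and $r=1$. Otherwise play $B$.
   - Record the increment $J=r\chi w_ke_k$, with a fresh $\chi$, in a test of $k$. Otherwise record $J=0$.
3. Draw a fresh $Z$ and set $y^j=y^{j-1}+\sum J+\sigma Z$, summing over the batch.

**Final phase:** Draw $\omega$. In the remaining $T-3n$ rounds, draw arms from $P(\sum_j\omega_jy^j)$.

---

The first lemma describes everything that a player can do in one comparison.

**Lemma 1.** *If player $i$ uses a rule with parameter $\beta_i$, then, conditionally on the history,*

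$$\mathbb E[r_i\mid A=k,\,B=l]=\beta_i\,(\mu_i(k)-\mu_i(l)).$$

*Proof.* See Appendix A. □

In expectation, lowering $\beta_i$ moves the scores in the direction $-\mu_i$, up to a multiple of $\mathbb 1$. Since $P$ is the gradient of a convex function, this direct effect can only hurt player $i$. The theorem shows that the indirect effects never make a deviation worthwhile.

**Theorem 2.** *There are absolute constants $C_0,T_0$ such that, in the model of Section 2 with $T\ge\max\{K^2,T_0\}$, Algorithm 1 has the following properties in every instance.*

*(i) Fix a trial of batch $\ell$, any history before it, and any rules of the other players in that trial. If all later ballots are sincere, then the expected total reward of player $i$ is affine in her current $\beta_i$, with slope at least*

$$\frac{\operatorname{osc}(\mu_i)^2}{2^{\ell+4}KN}.$$

*(ii) Sincere voting is an ex-post equilibrium after every history. If no player is ever certain that $\operatorname{osc}(\mu_i)=0$ for herself, then every sequentially rational profile is sincere in every trial.*

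*(iii) Under sincere voting,*

$$\mathbf R_T=O\big(\sqrt{KT}\,\log K\,\log^{7/2}T\big).$$

*Proof.* See Appendices B–F. □

If all players receive identical rewards, the problem is a single Bernoulli bandit. Even a learner who sees every reward then has worst-case regret of order $\sqrt{KT}$ [19]. Exact incentives therefore cost at most logarithmic factors in the minimax regret of this model.

The main difficulty is that a ballot changes the exploration rates, and hence the variance of later scores. If a neglected arm returns to the top, this change affects a constant fraction of the horizon. The final phase handles the problem by using points on the segments between past scores. Along these segments the leading arm changes, and there the direct effect of a ballot is large enough to outweigh the effect on the variance. The variables $Z$ and $\chi$ allow us to treat a discrete ballot as a smooth perturbation. Replays absorb the remaining error.

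## 4. THE ROLE OF THE ASSUMPTIONS

### 4.1. The Impact of Blinding and Binary Rewards

Consider any protocol without payments, with arbitrary messages over any network, in which rewards are observed only by their recipients. The strategy prescribed to a player may depend on her own reward distributions. The next result adapts the standard argument that intensities of preference cannot be elicited without money (cf. [6, 7]).

**Theorem 3.** *Let $K=2$ and $N\ge2$. Suppose that either*

*(a) rewards are binary and each player sees $I_t$ together with her reward, or*

*(b) arms may be hidden, but rewards range over $\{0,\frac13,\frac23,1\}$.*

*If no player can gain more than $\delta$ by deviating in any instance, then $\mathbf R_T\ge(T-3N\delta)/18$ in some instance.*

*Proof.* See Appendix G. □

Case (a) covers the protocol of [1] on every graph. For binary rewards, withholding the names of the arms for two rounds thus reduces the regret of truthful learning from linear to $\tilde O(\sqrt T)$.

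### 4.2. The Impact of Network Size

Algorithm 1 opens one ballot per trial, so it does not benefit from independence across players. With two arms, a sequential majority vote does. Compare arms 1 and 2 blindly and repeatedly, and let $S_t$ be the total vote margin of arm 1 after $t$ comparisons. As soon as $|S_t|\ge2\sqrt{Nt\log T}$, play the leader until the end. If this never happens and one round is left over, play arm 1.

**Theorem 4.** *Let $K=2$, with binary rewards that are independent across players. In this mechanism, sincere voting with ties broken by private fair coins is an ex-post equilibrium. If the gap between the arms is $\Delta>0$, then*

$$\mathbf R_T\le\frac{16\log T}{N\Delta}+2\Delta.$$

*Proof.* See Appendix G. □

We do not know whether a speed-up in $N$ is compatible with exact truthfulness for $K\ge3$. Our results also do not address deviations by coalitions.

## 5. REFERENCES

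[1] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Multi-armed bandits in multi-agent networks," in *ICASSP*, 2017.

[2] D. Martínez-Rubio, V. Kanade, and P. Rebeschini, "Decentralized cooperative stochastic bandits," in *NeurIPS*, 2019.

[3] H. Qiu, M. Zhang, and N. Cesa-Bianchi, "Near-optimal regret for distributed adversarial bandits: A black-box approach," arXiv:2602.06404, 2026.

[4] A. Gibbard, "Manipulation of voting schemes: A general result," *Econometrica*, 1973.

[5] M. Satterthwaite, "Strategy-proofness and Arrow's conditions," *Journal of Economic Theory*, 1975.

[6] A. Hylland, "Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies," manuscript, 1980.

[7] T. Kleine Buening, J. Gan, D. Mandal, and M. Kwiatkowska, "Strategyproof reinforcement learning from human feedback," in *NeurIPS*, 2025.

[8] K. Kandasamy, J. E. Gonzalez, M. I. Jordan, and I. Stoica, "VCG mechanism design with unknown agent values under stochastic bandit feedback," *Journal of Machine Learning Research*, 2023.

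[9] L. Landolt, A. Maddux, A. Schlaginhaufen, S. Vaishampayan, and M. Kamgarpour, "Eliciting truthful feedback for preference-based learning via the VCG mechanism," arXiv:2510.17285, 2025.

[10] M. Babaioff, Y. Sharma, and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," *SIAM Journal on Computing*, 2014.

[11] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *Journal of the ACM*, 2015.

[12] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, 2007.

[13] I. Kremer, Y. Mansour, and M. Perry, "Implementing the 'wisdom of the crowd'," *Journal of Political Economy*, 2014.

[14] I. Barnea, O. Schlisselberg, and Y. Mansour, "Collaborating in multi-armed bandits with strategic agents," arXiv:2605.13145, 2026.

[15] J. R. Green and J.-J. Laffont, "Partially verifiable information and mechanism design," *Review of Economic Studies*, 1986.

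[16] Y. Kong and G. Schoenebeck, "An information theoretic framework for designing information elicitation mechanisms that reward truth-telling," *ACM Transactions on Economics and Computation*, 2019.

[17] Y. Chen, S. Feng, G. Schoenebeck, and F.-Y. Yu, "Information elicitation by ordinal agreement," arXiv:2611.08366, 2026.

[18] R. Argenziano and I. Gilboa, "Perception-theoretic foundations of weighted utilitarianism," *The Economic Journal*, 2019.

[19] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

[20] K. Nissim, R. Smorodinsky, and M. Tennenholtz, "Approximately optimal mechanism design via differential privacy," in *ITCS*, 2012.

## APPENDIX

### A. Proof of Lemma 1

Let $X$ and $X'$ be the player's rewards from $A=k$ and $B=l$. They come from different rounds, so they are independent. Averaging over the order gives $\mathbb E r_i=\mathbb E[\rho(X,X')-\rho(X',X)]$. For binary arguments, $\rho(x,x')-\rho(x',x)=\beta_i(x-x')$. □

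### B. Preliminaries for Theorem 2

In Appendices B–F, the constants $C$ do not depend on $C_0\ge1$. We choose $C_0$ large, and then $T_0$ so large that $L\ge1$. This is possible because $K\le\sqrt T$. Then $T/24<n\le T/6$ and $L\le C\Lambda$.

Put $\varepsilon_j^2=4K2^j/m$ and $\varepsilon=\varepsilon_L$. The definitions give

$$\varepsilon\le C_0^{-1}\Lambda^{-5/2},\qquad\sum_j\varepsilon_j\le4\varepsilon,\qquad\varepsilon_{j+1}\le2\varepsilon\sqrt{\alpha_j}.\tag{1}$$

In batch $j$,

$$\sigma_k=\frac{\varepsilon_j}{\sqrt{g_k}},\qquad w_k\le\varepsilon_j^2\le1,\qquad\tau_k:=\frac{w_k}{\sigma_k}\le\sqrt{\frac{4K}m}\le1.\tag{2}$$

A trial is idle with probability at least $1/2$. We have $\|J\|_\infty\le3$ and $\|\sigma Z\|_\infty\le\Lambda\varepsilon_j2^{j/2}\le n_j$. Hence all scores lie in $[-T,T]^K$ after every history.

The density $\varphi$ is $C^4$ and is supported on $[-\Lambda,\Lambda]$. The first four derivatives of $\operatorname{sech}$ are bounded by $C\operatorname{sech}$, so those of $\varphi$ are bounded by $C\operatorname{sech}^5$. Moreover, $\operatorname{sech}(z+s)\le e^{|s|}\operatorname{sech}z$ and $\operatorname{sech}z\le(\operatorname{sech}z-\operatorname{sech}\Lambda)_++2/T$. Therefore

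$$\sup_{|s|\le3}|\varphi^{(p)}(z+s)|\le C\,(\varphi(z)+T^{-5}),\qquad p=1,\dots,4.\tag{3}$$

Write $\bar v(x)$, $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ for means, variances and covariances of vectors under $\pi(x)$. The derivatives in $x$ in direction $v$ satisfy

$$\partial_v\bar u(x)=\operatorname{Cov}_x(u,v),\qquad\partial_vf_k(x)=\bar v(x)-v_k.$$

Let $u$ be a vector of mean rewards. The expected reward of a trial in batch $j$, with starting score $x$, is

$$U_j(x)=3(1-2^{-j-2})\,\bar u(x)+\sum_kq_k(u_k-\bar u(x)),$$

plus a replay term that does not depend on $x$. Define $H_x(u,v)=\partial_v\langle u,P(x)\rangle$ and $H^j_x(u,v)=\partial_vU_j(x)$. Both have the form

$$c\operatorname{Cov}_x(u,v)+\sum_k\frac{(u_k-\bar u(x))(v_k-\bar v(x))}{4Kf_k(x)^2},$$

with $c\in[3/4,1]$ for $H_x$ and $c\in[0,3]$ for $H_x^j$. Set

$$p_k(x)=\pi_k(x)+\frac1{Kf_k(x)^2},\qquad\|v\|_x^2=\sum_kp_k(x)v_k^2,\qquad Q_x(v)=\|v-\bar v(x)\mathbb 1\|_x^2.$$

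Since $\sum_kp_k\le2$ and $|\bar v(x)|\le\|v\|_x$,

$$\tfrac14Q_x(v)\le H_x(v,v)\le Q_x(v),\qquad0\le H_x^j(v,v)\le3Q_x(v),\qquad Q_x(v)\le6\|v\|_x^2.\tag{4}$$

Finally, put $b=1+\log K$. The entropy of $\pi$ is at most $\log K$, so

$$\sum_k\pi_kf_k\le b,\qquad\sum_kp_kf_k\le b+1.\tag{5}$$

### C. Propagation of a Perturbation through One Batch

Define

$$\Theta_k(x,v)=\frac{|v_k-\bar v(x)|}{\sqrt{f_k(x)}}+\sqrt{\operatorname{Var}_x(v)}.$$

**Lemma 5.** *Let $V:\mathbb R^K\to\mathbb R$ be $C^1$, invariant under adding multiples of $\mathbb 1$, and satisfy $\|\nabla V\|_1\le G$. Consider batch $j$ with starting score $y$, and put $F(x)=\mathbb EV(x+\sigma Z)$.*

*(a) Let $J$ be the increment of a trial in which $r$ has mean $d_k$ given a test of $k$. Then $\mathbb EF(x+J)$ is affine in $d$, and*

$$m\,\frac{\partial}{\partial d_k}\mathbb EF(x+J)=\mathbb E[(1+\zeta_k)\,\partial_kV(x+\sigma Z)]+O\big((K/m)^2GT^{-4}\big),$$

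*where $\zeta_k$ is a function of $Z_k$ with $|\zeta_k|\le C(K/m)^2$.*

*(b) Let $y'$ be the score at the end of the batch under sincere voting. Then $\mathbb EV(y')$ is a $C^1$ function of $y$. For every $v$ there is a random vector $\xi$, defined jointly with $y'$, such that*

$$\partial_v\mathbb EV(y')=\mathbb E\langle\nabla V(y'),v+\xi\rangle+O(G\|v\|_\infty T^{-3}),\qquad|\xi_k|\le C\Lambda\varepsilon_j\Theta_k(y,v).$$

*Proof.* For a function $\psi$ supported on $[-\Lambda-3,\Lambda+3]$, write

$$\mathcal I_k[\psi]=\int\partial_kV(x+\sigma z)\,\psi(z_k)\prod_{l\ne k}\varphi(z_l)\,dz.$$

Suppose that $|\psi|\le a(\varphi+T^{-5})$. Then $\zeta=\psi/(\varphi+T^{-5})$ satisfies $|\zeta|\le a$ and $\psi=\zeta\varphi+\zeta T^{-5}$. Thus

$$\mathcal I_k[\psi]=\mathbb E[\zeta(Z_k)\,\partial_kV(x+\sigma Z)]+O(aGT^{-4}).\tag{6}$$

A change of variables gives $\partial_kF(x+sw_ke_k)=\mathcal I_k[\varphi(\cdot-s\tau_k)]$. Since $q_kw_k=1/m$,

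$$\mathbb EF(x+J)=F(x)+\frac1m\sum_k\sum_{r=\pm1}\frac{1+rd_k}2\;\mathbb E_\chi\int_0^{r\chi}\mathcal I_k[\varphi(\cdot-s\tau_k)]\,ds,\tag{7}$$

where the integrals are oriented.

(a) By (7), the left side of (a) equals $\mathcal I_k[\psi]$, with $\psi(z)=\frac12\mathbb E\int_{-\chi}^{\chi}\varphi(z-s\tau_k)\,ds$. Expand $\varphi$ to third order. The odd terms integrate to zero, and the quadratic term vanishes because $\mathbb E\chi^3=0$. Since $\mathbb E\chi=1$, (3) gives $|\psi-\varphi|\le C\tau_k^4(\varphi+T^{-5})$. Apply (6) to $\psi-\varphi$ and use (2).

(b) We have $y'=y+J_1+\dots+J_{n_j}+\sigma Z$ with i.i.d. increments. By Lemma 1, $d_k=\mu(k)-\bar\mu(y)$. The increments take finitely many values, $Z$ is bounded, and all parameters are smooth in $y$. Hence $\mathbb EV(y')$ is $C^1$.

Let dots denote derivatives in direction $v$. Then $\dot g_k=(v_k-\bar v)/f_k^2$. Since $g_k\ge1/f_k$,

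$$2|\dot\sigma_k|=\frac{n_j|\dot w_k|}{m\sigma_k}=\frac{\sigma_k|\dot g_k|}{g_k}\le\frac{\varepsilon_j|v_k-\bar v|}{\sqrt{f_k}}.\tag{8}$$

Also, $\dot d_k=-\operatorname{Cov}_y(\mu,v)$ is the same for all $k$, and its absolute value is at most $\sqrt{\operatorname{Var}_y(v)}$.

The dependence on $y$ through the starting point and through $\sigma$ contributes $\mathbb E\langle\nabla V(y'),v+\dot\sigma Z\rangle$. The dependence through $(w,d)$ contributes $n_j$ times the derivative of (7) at fixed $\sigma$, averaged over $x=y+J_1+\dots+J_{n_j-1}$. It has two parts.

- Differentiating (7) in $w_k$ gives $(m\sigma_k)^{-1}\mathcal I_k[\psi]$, where $|\psi|\le C(\varphi+T^{-5})$ by (3). We apply (6) and (8) to this term.
- For the derivative in $d$ we apply (a). The leading terms cancel, because $\sum_k\partial_kV=0$ and $\dot d_k$ does not depend on $k$. The remaining coefficient of $\partial_kV$ is at most $C2^j(K/m)^2|\dot d_k|\le C\varepsilon_j\sqrt{\operatorname{Var}_y(v)}$ in absolute value.

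Together, the two parts equal $\mathbb E\langle\nabla V(x+\sigma Z),\xi'\rangle+O(G\|v\|_\infty T^{-3})$, where $\xi'$ is a function of $Z$ with $|\xi'_k|\le C\varepsilon_j\Theta_k(y,v)$.

The event $\mathcal E=\{J_{n_j}=0\}$ is independent of $(x,Z)$ and has probability at least $1/2$. On this event, $y'=x+\sigma Z$. Therefore $\xi=\dot\sigma Z+\xi'\mathbf 1\{\mathcal E\}/\mathbb P(\mathcal E)$ has the required properties. □

### D. The Direct Effect Dominates

Fix $u\in\mathbb R^K$, and let $\mathcal V(y,x)=\int\operatorname{Var}_{(1-\theta)y+\theta x}(u)\,\nu(d\theta)$.

**Lemma 6.** *For all $x,y\in[-T,T]^K$ and every arm $k$,*

$$(\bar u(x)-\bar u(y))^2\le C\Lambda\,(f_k(x)+f_k(y))\,\mathcal V(y,x).$$

*Proof.* Put $x_\theta=(1-\theta)y+\theta x$, $\;f(\theta)=f_k(x_\theta)$ and $\kappa(\theta)=\theta(1-\theta)+1/(2T)$. Then $\frac d{d\theta}\bar u(x_\theta)=\operatorname{Cov}_{x_\theta}(u,x-y)$ and $f''(\theta)=\operatorname{Var}_{x_\theta}(x-y)$. By Cauchy–Schwarz,

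$$(\bar u(x)-\bar u(y))^2\le\int_0^1\frac{\operatorname{Var}_{x_\theta}(u)}{\kappa}\,d\theta\cdot\int_0^1\kappa f''\,d\theta.$$

The first factor is at most $C\Lambda\mathcal V(y,x)$, since $\int_0^1d\theta/\kappa\le C\Lambda$. For the second, integration by parts and $f\ge1$ give

$$\int_0^1\theta(1-\theta)f''\,d\theta=f(0)+f(1)-2\int_0^1f\,d\theta\le f(0)+f(1)-2.$$

Also $\int_0^1f''\,d\theta\le\operatorname{osc}(x-y)\le4T$. The second factor is therefore at most $f(0)+f(1)$. □

The next lemma holds for every sequence of scores, however unlikely. This is why the equilibrium is exact.

**Lemma 7.** *Fix $y^1,\dots,y^L\in[-T,T]^K$ and $\ell\in[L]$. Suppose that the vectors $\eta^\ell,\dots,\eta^L$ satisfy*

$$|\eta_k^{j+1}-\eta_k^j|\le C\Lambda\varepsilon_{j+1}\Theta_k(y^j,u+\eta^j),\qquad\ell\le j<L.\tag{9}$$

*Put $x=\sum_j\omega_jy^j$. If $C_0$ is large enough, then*

$$(T-3n)\,\mathbb E_\omega\sum_{j\ge\ell}\omega_jH_x(u,u+\eta^j)+\sum_{j=\ell}^{L-1}n_{j+1}H^{j+1}_{y^j}(u,u+\eta^j)\ge-CT\|\eta^\ell\|_\infty^2.\tag{10}$$

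*Proof.* Define

$$\Gamma=\sum_{j\ge\ell}\omega_j,\qquad M=\mathbb E_\omega[\Gamma Q_x(u)],\qquad\|v\|_*^2=\mathbb E_\omega[\Gamma\|v\|_x^2].$$

Here $\|\cdot\|_*$ is a weighted Euclidean norm with $\|\mathbb 1\|_*^2\le2$. With probability $1/2$, the first coin shows tails and $\omega=e_j$ with $j\sim\alpha$. Thus

$$\sum_{j\ge\ell}\alpha_jQ_{y^j}(u)\le2M,\qquad\sum_{j\ge\ell}\alpha_j\|v\|_{y^j}^2\le2\|v\|_*^2.\tag{11}$$

Otherwise, $\omega=(1-\theta)e_j+\theta\omega'$, where $j,\theta,\omega'$ are independent. The number of heads is geometric, so $\omega'$ has the unconditional law of $\omega$. For $j\ge\ell$ we have $\Gamma(\omega)\ge\Gamma(\omega')$. Since $Q_x\ge\operatorname{Var}_x$, it follows that

$$\sum_{j\ge\ell}\alpha_j\,\mathbb E_\omega[\Gamma\,\mathcal V(y^j,x)]\le2M.\tag{12}$$

Define $h_k\ge0$ by $h_k^2=\sum_{j\ge\ell}\alpha_j(u_k-\bar u(y^j))^2/f_k(y^j)$. Lemma 6 and $f_k\ge1$ give

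$$\frac{(u_k-\bar u(y^j))^2}{f_k(y^j)}\le2(u_k-\bar u(x))^2+C\Lambda f_k(x)\mathcal V(y^j,x).$$

Multiply by $\Gamma\alpha_jp_k(x)$, sum over $k$ and $j\ge\ell$, and take expectations. By (5) and (12),

$$\|h\|_*^2\le C\Lambda^2M.\tag{13}$$

Let $\eta_k^*=\max_{j\ge\ell}|\eta_k^j|$. Then

$$\Theta_k(y^j,u+\eta^j)\le\frac{|u_k-\bar u(y^j)|}{\sqrt{f_k(y^j)}}+\sqrt{Q_{y^j}(u)}+\eta_k^*+2\|\eta^*\|_{y^j}.$$

Sum (9) over $j$, using (1), Cauchy–Schwarz and (11). This yields

$$\eta_k^*\le\|\eta^\ell\|_\infty+C\Lambda\varepsilon\sqrt L\,\big(h_k+\sqrt M+\eta_k^*+\|\eta^*\|_*\big).$$

Take the norm $\|\cdot\|_*$, and use (13) and $\Lambda^2\varepsilon\sqrt L\le C/C_0$. For large $C_0$, the terms in $\eta^*$ can be moved to the left, giving

$$\|\eta^*\|_*\le3\|\eta^\ell\|_\infty+(C/C_0)\sqrt M.\tag{14}$$

Every positive semidefinite symmetric form satisfies $H(u,u+\eta)\ge\frac12H(u,u)-\frac12H(\eta,\eta)$. By (4), (11), $n_{j+1}=2n\alpha_j$ and $n\le T/6$, the left side of (10) is at least

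$$T\big(M/16-9\|\eta^*\|_*^2\big).$$

For large $C_0$, (14) now gives (10). □

### E. Proof of Theorem 2(i) and (ii)

Write $u=\mu_i$. For $j\in[L]$, let $V_j(y^1,\dots,y^j)$ be the expected sum of $u_{I_t}$ over the rounds after batch $j$, under sincere voting. It is defined for all real score vectors. Up to additive constants,

$$V_L=(T-3n)\,\mathbb E_\omega\Big\langle u,P\Big(\sum_j\omega_jy^j\Big)\Big\rangle,\qquad V_j=n_{j+1}U_{j+1}(y^j)+\mathbb EV_{j+1}.$$

Each $V_j$ is $C^1$ and is invariant under adding a multiple of $\mathbb 1$ to any one argument.

The current ballot affects only the third round of a replay and the current increment $J$. The other trials of batch $\ell$ are unaffected, because their parameters depend only on $y^{\ell-1}$. By Lemma 1, the player's expected reward is affine in $\beta_i$, and $\partial d_k/\partial\beta_i=(u_k-\bar u(y^{\ell-1}))/N$. The slope is therefore $D/N$, where

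$$D=\frac{2^{-\ell-2}}{2K^2}\sum_{k,l}(u_k-u_l)^2+\sum_k\big(u_k-\bar u(y^{\ell-1})\big)\frac{\partial}{\partial d_k}\mathbb EV_\ell.\tag{15}$$

Here $d$ refers to the current trial only.

With $\mu$ held fixed, $D$ is a quadratic form in $u$, and it is unchanged when a multiple of $\mathbb 1$ is added to $u$. It thus suffices to prove $D\ge2^{-\ell-4}/K$ for an arbitrary $u$ with minimum $0$ and maximum $1$. For such $u$, the variance under the uniform distribution is at least $1/(2K)$. So the first term of (15) is at least

$$\frac{2^{-\ell-3}}K=\frac1{2m\varepsilon_\ell^2}.\tag{16}$$

*Differentiating the continuation value.* Let $G_j$ be the supremum of the $\ell_1$ norm of the full gradient of $V_j$. Write $V_j'[v^1,\dots,v^j]$ for its directional derivative. Applying Lemma 5(b) to the last argument of $V_{j+1}$ gives

$$V_j'[v^1,\dots,v^j]=n_{j+1}H^{j+1}_{y^j}(u,v^j)+\mathbb EV_{j+1}'[v^1,\dots,v^j,v^j+\xi]+O(G_{j+1}\|v^j\|_\infty T^{-3}).\tag{17}$$

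Here $\|\xi\|_\infty\le C\Lambda\varepsilon_{j+1}\|v^j\|_\infty$. Consequently,

$$G_j\le Cn_{j+1}+(1+C\Lambda\varepsilon_{j+1}+CT^{-3})\,G_{j+1}.$$

Since $G_L\le CT$, (1) shows that $G_j\le CT$ for all $j$.

Now start from any $y^1,\dots,y^\ell$ that the algorithm can produce. Take $v^j=0$ for $j<\ell$ and $v^\ell=u+\eta^\ell$, with $\|\eta^\ell\|_\infty\le C$. Iterating (17) produces random directions $v^j=u+\eta^j$ that satisfy (9). By (1), $\|v^j\|_\infty\le C$, so the remainders sum to $O(1)$. The other terms add up to the expectation of the left side of (10). Lemma 7 gives

$$\langle\nabla_{y^\ell}V_\ell,\,u+\eta^\ell\rangle\ge-CT\|\eta^\ell\|_\infty^2-C.\tag{18}$$

*Bounding the slope.* Condition on the increments of the other trials of batch $\ell$, and let $x$ be their sum plus $y^{\ell-1}$. The point $x+\sigma Z$ is a possible value of $y^\ell$, reached when the current trial is idle. By Lemma 5(a) and shift invariance, the second term of (15) equals

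$$\frac1m\Big(\mathbb E\big\langle\nabla_{y^\ell}V_\ell(y^1,\dots,y^{\ell-1},x+\sigma Z),\,u+\eta^\ell\big\rangle+O(1)\Big),\qquad\eta_k^\ell=(u_k-\bar u(y^{\ell-1}))\,\zeta_k.$$

Since $m^2\ge KT$ and $T\ge K^2$,

$$T\|\eta^\ell\|_\infty^2\le CT(K/m)^4\le CK^2/T\le C.$$

Combining (16) and (18), and using $\varepsilon_\ell\le1/C_0$, we obtain for large $C_0$

$$D\ge\frac1m\Big(\frac1{2\varepsilon_\ell^2}-C\Big)\ge\frac1{4m\varepsilon_\ell^2}=\frac{2^{-\ell-4}}K.$$

This proves (i).

For (ii), let the other players be sincere and consider any strategy of player $i$. Replace her rules by sincere ones, one trial at a time, from the last trial backwards. By (i), no replacement lowers her expected reward after any history. Sincere voting is therefore an ex-post equilibrium.

Finally, consider a sequentially rational profile, and suppose that it is sincere after a given trial, whatever the history. This holds vacuously for the last trial. Each player assigns positive probability to $\operatorname{osc}(\mu_i)>0$. By (i), her expected reward is strictly increasing in her current $\beta_i$, so she chooses $\beta_i=1$. Backward induction completes the proof. □

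### F. Proof of Theorem 2(iii)

Let $\Delta=(\Delta_k)_k$. Under sincere voting, $\mathbb EJ=(\mu-\bar\mu(y^{j-1})\mathbb 1)/m$ in batch $j$. Hence, up to a multiple of $\mathbb 1$,

$$y^j=-s_j\Delta+W^j,\qquad s_j=2^{j+1}-2,$$

where $W^0=0$ and $W^j-W^{j-1}=\sum(J-\mathbb EJ)+\sigma Z$.

Given the past, the $k$th coordinate of the sum has variance at most $3n_jq_kw_k^2=3\sigma_k^2$. Its terms are independent and bounded by $6w_k\le6\sigma_k$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$,

$$|W_k^j-W_k^{j-1}|\le C\Lambda\sigma_k\le C\Lambda\varepsilon_jf_k(y^{j-1})\qquad\text{for all }j,k.\tag{19}$$

The failure event contributes at most $1$ to the regret.

Call $x$ *$s$-accurate* if, up to a multiple of $\mathbb 1$, it equals $-s\Delta+W$ with $|W_k|\le(b+s\Delta_k)/2$ for all $k$. For this representative, $-b/2\le\log\sum_ke^{x_k}\le\log K+b/2$. Therefore

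$$f_k(x)\le2(b+s\Delta_k),\qquad s\Delta_k\le2(f_k(x)+b).\tag{20}$$

On the event (19), each $y^j$ is $s_j$-accurate. Indeed, if this holds for all earlier indices, then (1), (19) and (20) give $|W_k^j|\le C\Lambda\varepsilon(b+s_j\Delta_k)$. This is at most $(b+s_j\Delta_k)/2$ for large $C_0$.

By (5) and (20), an $s$-accurate $x$ with $s>0$ satisfies

$$\langle\pi(x),\Delta\rangle\le\frac{4b}s,\qquad\sum_k\frac{\Delta_k}{Kf_k(x)}\le\frac{4b}s.\tag{21}$$

The first batch costs at most $6m$. For $j\ge2$, if $y^{j-1}$ is $s_{j-1}$-accurate, then a trial of batch $j$ has expected regret at most $Cb2^{-j}$ by (21). Each batch thus costs at most $Cbm$.

The point $\sum_j\omega_jy^j$ is $(\sum_j\omega_js_j)$-accurate. Every step in the construction of $\omega$ preserves the mean $\alpha$, so $\mathbb E\omega=\alpha$. By (21) and Jensen's inequality, the final phase costs at most

$$CbT\;\mathbb E\frac1{\sum_j\omega_js_j}\le CbT\sum_j\frac{\alpha_j}{s_j}\le CbT\,\frac{Lm}n\le CbLm.$$

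Altogether, $\mathbf R_T\le CbLm=O(\sqrt{KT}\log K\log^{7/2}T)$. □

### G. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $\lfloor N/2\rfloor$ players favor arm 1, and let the others favor arm 2. A *strong* player has mean $1$ on her favorite arm and $0$ on the other. A *weak* player has means $2/3$ and $1/3$. In case (a), let the rewards be independent Bernoulli variables. In case (b), let them equal their means.

A player of either strength can imitate the other exactly. In case (a), she draws fake rewards for the arm that she sees. In case (b), she relabels her rewards by $1\leftrightarrow2/3$ and $0\leftrightarrow1/3$.

Let $z$ be the expected number of plays of arm 1. Each play of her favorite arm in place of the other is worth at least $1/3$ to a player. Changing one player's strength therefore changes $z$ by at most $3\delta$, since otherwise one of the two imitations would gain more than $\delta$.

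In instance I, the supporters of arm 1 are strong and the others are weak. Arm 1 is then better by at least $1/9$. In instance II the strengths are reversed, and arm 2 is better by at least $1/3$. Changing one player at a time gives $|z_{\rm I}-z_{\rm II}|\le3N\delta$. The two regrets sum to at least

$$\frac{T-z_{\rm I}+z_{\rm II}}9\ge\frac{T-3N\delta}9.\qquad\square$$

*Proof of Theorem 4.* With fair tie-breaking, the law of a sincere decoded ballot does not depend on the order of presentation. Given the history, the decoded ballots of the other players are therefore independent of that of player $i$, whatever rule she uses.

Arm 1 is played $T-t$ times if it wins after $t$ comparisons, $t$ times if it loses then, and $\lceil T/2\rceil$ times if the vote never stops. Raising one decoded ballot raises all margins from that comparison on, so it cannot decrease this count.

Suppose that all later ballots are sincere. By Lemma 1, $\beta_i=1$ maximizes the probability that player $i$'s current ballot goes to her preferred arm. It therefore maximizes her expected reward. Backward replacement, as in Appendix E, proves the equilibrium claim.

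By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ we have $|S_t-\mathbb ES_t|<2\sqrt{Nt\log T}$ for all $t\le T/2$. Here $|\mathbb ES_t|=Nt\Delta$. On this event the worse arm never wins, and it is played at most $\lceil16\log T/(N\Delta^2)\rceil$ times. The failure event adds at most $\Delta$ to the regret. □
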